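\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\IND}{\mathbb I}
\newcommand{\cS}{\mathcal S}
\newcommand{\efb}{\epsilon^{\rm fb}_n}
\newcommand{\Bin}{{\rm Bin}}
\newcommand{\Bern}{{\rm Bern}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\begin{document}

\title{Feedback codes meet the hypothesis testing bound\\
on the binary symmetric channel at high rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error probability of a block code on the binary symmetric channel is
bounded below by the optimal error probability of an asymmetric binary
hypothesis test. It is shown that, with noiseless feedback and at high
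rates, this bound can be attained. At every rate between
$R_1\approx0.5966$ bits and one bit, the ratio of the two error
probabilities tends to one exponentially fast, with an explicit
finite-sample bound. Above $0.673$ bits they are exactly equal at all large
blocklengths, unless the code size is exponentially close to a Hamming
bound. The codes do not depend on the crossover probability. The same
construction solves the R\'enyi--Ulam searching game to within a factor
$1+o(1)$ in the size of the search space, when at most a fraction $0.08$ of
the answers are lies. Conversely, below capacity the ratio stays bounded
away from one at positive rates less than $R_0\approx0.2965$ bits, and at
all positive rates if there is no feedback. The case of feedback at rates
between $R_0$ and $R_1$ remains open.
\end{abstract}

\section{Introduction}

\subsection{Hypothesis tests and feedback codes}

Fix $p\in(0,1/2)$, and let $P=\Bern(1/2)$ and $Q=\Bern(p)$. Following Lungu
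and Kontoyiannis~\cite{LK}, write $e^*_{1,n}(\epsilon)$ for the least
probability of deciding $P^n$ when $Q^n$ is true, among randomised tests
that decide $Q^n$ with probability at most $\epsilon$ when $P^n$ is true.

A \emph{feedback code} of length $n$ and size $M$ is a collection of maps
$F_i:\{1,\ldots,M\}\times\{0,1\}^{i-1}\to\{0,1\}$, $1\le i\le n$. Given the
message $m$ and the past channel outputs $y_1^{i-1}$, the encoder sends
$F_i(m,y_1^{i-1})$. The channel flips each bit independently with
probability $p$. Messages are equally likely and decoding is by maximum
likelihood. Let $\efb(M)$ be the least error probability of such a code,
and let $\epsilon_n(M)$ be the least error probability when the $F_i$ may
not depend on the outputs. It is classical that
\begin{equation}
e^*_{1,n}(1/M)\le\efb(M)\le\epsilon_n(M).\label{eq:meta}
\end{equation}
The first inequality is the sphere-packing bound, or
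meta-converse~\cite{Dfb,PPV10,PPV11}. It is one of the main reasons for
studying $e^*_{1,n}$ precisely. Here we ask how much of that precision
carries over to the coding problem.

\subsection{Background}

Logarithms are natural, although numerical values of rates are quoted in
bits. The binary entropy and relative entropy functions are denoted by $h$
and $D(\cdot\|\cdot)$, and the capacity is $C=\log2-h(p)$. For $0<R<C$,
\begin{equation}
\log e^*_{1,n}(e^{-nR})=-nD(R)-\frac1{2(1-\alpha^*)}\log n+O(1),
\label{eq:LK}
\end{equation}
where $D(R)$ is Hoeffding's exponent and $\alpha^*$ is the associated
tilting parameter. Explicit bounds on the remainder, and the history of
this expansion, are given in~\cite{LK}.

Between the critical rate and capacity, the three terms of~(\ref{eq:meta})
agree up to constant factors. This goes back to Elias~\cite{Elias} and
Dobrushin~\cite{Dob}; see also~\cite{AW}. The upper bounds come from random
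coding, whose exact asymptotics are studied in~\cite{Honda}, and they do
not match the lower bound in the constant. A similar gap remains in the
fixed-error expansion of~\cite{Moulin}. Equality in the meta-converse is
known for quasi-perfect codes~\cite{VGV}, when these exist. Exact formulas
with feedback are also available for erasure channels; see,
e.g.,~\cite{Wilde}.

The worst-case version of the problem is the R\'enyi--Ulam game, in which
one of $M$ objects must be identified with $n$ yes/no questions, and up to
$t$ answers may be lies. Let $M^*(n,t)$ be the largest $M$ for which this
is possible. Put
$$B_n(t)=\sum_{0\le i\le t}\binom ni .$$
Berlekamp~\cite{Ber} showed that the Hamming bound
$M^*(n,t)\le2^n/B_n(t)$ remains valid with feedback, and that it is
exponentially loose when $t/n$ has a limit in $((3-\sqrt5)/4,1/2)$. For
smaller limits it has the correct exponent, by the work of Berlekamp and
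Zigangirov~\cite{Zig}. Exact solutions are known for $t=1$~\cite{Pelc}, and
for fixed $t$ and large $n$~\cite{Spencer}. For the covering version of the
game with $t$ proportional to $n$, Cooper and Ellis~\cite{CE} came within a
factor $O(\sqrt{\log\log n})$ of the sphere bound.

\subsection{Attaining the bound}

Let $\tau=1.8392\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$, and
define
$$\beta=1-\frac\tau2=0.08035\ldots,\qquad R_1=\log2-h(\beta),\qquad
R_0=\log2-h\Big(\frac{3-\sqrt5}4\Big).$$
Our bounds involve the quantity
$$\eta(n,t)=2\,\PP\big(\Bin(n,\beta)\le t\big),$$
which is at most $2e^{-nD(t/n\|\beta)}$ for $0\le t\le\beta n$.

Given $2\le M<2^n$, let $t$ be the least integer with $MB_n(t)\ge2^n$.
Theorem~\ref{thm:ach} shows that, whenever $\eta=\eta(n,t)\le1/2$,
\begin{equation}
e^*_{1,n}\Big(\frac1M\Big)\le\efb(M)\le e^*_{1,n}\Big(\frac{1-\eta}M\Big).
\label{eq:main}
\end{equation}
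At rates above $R_1$, $\eta$ is exponentially small. For example, $n=1000$
and $M=2^{750}$ give $t=43$ and $\eta<3\times10^{-5}$. In this range,
therefore, any refinement of~(\ref{eq:LK}) to any polynomial order is also
an expansion for the best feedback code.

For $t\le0.06n$, Theorem~\ref{thm:exact} gives the equality
$\efb(M)=e^*_{1,n}(1/M)$, for large $n$ and for $M$ not exponentially close
to a Hamming bound. It also removes the Cooper--Ellis factor in that range.
For the searching game, Theorem~\ref{thm:pack} gives, for all $n$ and $t$,
\begin{equation}
\Big\lfloor\big(1-\eta(n,t-1)\big)\frac{2^n}{B_n(t)}\Big\rfloor\le
M^*(n,t)\le\frac{2^n}{B_n(t)}.\label{eq:ulam}
\end{equation}

Both feedback and a restriction on the rate are necessary, by
Theorem~\ref{thm:conv}. In particular, at rates in $(R_1,C)$ feedback
reduces the optimal error probability by a factor bounded away from one. We
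expect that $R_1$ can be replaced by $R_0$, but we have not proved this.

Two ingredients of the proof come from earlier work. One is an integer
table of winning positions due to Berlekamp~\cite{Ber}. The other is the
use of messages that can afford no further errors as small change, as
in~\cite{Spencer}. The difficulty is that, at linear radius, such messages
fill an exponentially small part of the space, while rounding losses in
the last few steps cannot be tolerated at all. We deal with this by
comparing positions with a table through the tails of their volume
distribution. A splitting lemma shows that this comparison survives each
step, provided the table has one spare unit per level. We then show that
Berlekamp's table has room for these spare units.

\section{Preliminaries}
\label{s:prelim}

For a feedback code, let $d(m,y)$ be the number of indices $i$ with
$y_i\neq F_i(m,y_1^{i-1})$. For fixed $m$, outputs are in bijection with
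error patterns. Hence the \emph{ball} $\{y:d(m,y)\le r\}$ has $B_n(r)$
points. Write $w_i=p^i(1-p)^{n-i}$ for $0\le i\le n$, and $w_{n+1}=0$.
Summation by parts and the Neyman--Pearson lemma give the following
standard formulas.

\begin{proposition}[Error probabilities]\label{prop:err}
Let $K_i$ be the size of the union of the $M$ balls of radius $i$. Then the
error probability $P_e$ of the code satisfies
\begin{align*}
1-P_e&=\frac1M\sum_{i=0}^n(w_i-w_{i+1})K_i,\\
\mbox{while}\qquad
1-e^*_{1,n}(\epsilon)&=\sum_{i=0}^n(w_i-w_{i+1})\min\{B_n(i),2^n\epsilon\}.
\end{align*}
\end{proposition}

Since $K_i\le\min\{MB_n(i),2^n\}$, this implies~(\ref{eq:meta}).

A \emph{position} $\cS$ is a finite multiset of nonnegative integers,
called \emph{credits}. The credit of a message is the number of further
errors that it must survive. A \emph{question} divides $\cS$ into two
parts, according to the bit sent next, and produces two \emph{children}. In
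each child, one of the parts keeps its credits and every element of the
other part loses one unit. Negative credits are deleted.

A position is $0$-\emph{winning} if it has at most one element. It is
$(k+1)$-\emph{winning} if some question makes both children $k$-winning.
Thus $\{r_1,\ldots,r_M\}$ is $n$-winning exactly when some feedback code
has disjoint balls with these radii. Define the tail volumes
$$T_k(\cS;i)=\sum_{r\in\cS,\;r\ge i}B_k(r),$$
and call $T_k(\cS;0)$ the \emph{$k$-volume} of $\cS$. The $k$-volumes of
the two children add up to the $(k+1)$-volume of their parent.

A \emph{profile} is a finitely supported integer sequence $X=(X_i)_{i\ge0}$
with $X_1\ge X_2\ge\cdots$. We think of $X_i$ as the number of credits that
are at least $i$. We write $x_i=X_i-X_{i+1}$, and similarly for other
letters, and we set
\begin{equation}
T_k(X;i)=\sum_{r\ge i}x_rB_k(r)=X_iB_k(i)+\sum_{r>i}X_r\binom kr .
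\label{eq:T}
\end{equation}
We write $\cS\preceq_kX$ if $T_k(\cS;i)\le T_k(X;i)$ for all $i\ge1$. The
four lemmas of this section are proved in the Appendix.

\begin{lemma}[Splitting]\label{lem:split}
Let $X,Y,Z$ be profiles with $X_F>0=X_{F+1}$ for some $F\ge1$. Suppose
that:
\begin{itemize}
\item[$(a)$] $Y_F+Z_F\ge X_F$, and $Y_i+Z_i\ge X_i+X_{i+1}+1$ for
$1\le i<F$;
\item[$(b)$] $Y_{F-1},Z_{F-1}\ge X_F$, and $y_{i-1},z_{i-1}\ge x_i$ for
$1\le i<F$.
\end{itemize}
If $\cS\preceq_{k+1}X$ and $\cS$ has no zero credits, then some question
produces children $\cS',\cS''$ with $T_k(\cS';i)\le T_k(Y;i)$ and
$T_k(\cS'';i)\le T_k(Z;i)$ for all $i\ge0$.
\end{lemma}

Next we define the table. For $m\ge0$, let $c(\ell,m)$ be the coefficient
of $x^\ell$ in
$$(x+2x^2+3x^3)\sum_{i\ge m}(x+x^2+x^3)^i,$$
and let $c_\ell=c(\ell,0)$. Then $c_0=0$, and
$c_1,c_2,\ldots$ is the sequence $1,3,7,11,21,39,71,131,\ldots$, with
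$c_\ell=c_{\ell-1}+c_{\ell-2}+c_{\ell-3}$ for $\ell\ge4$. For $j\ge-3$ put
$$a_j(m)=c(4m-j,m),\quad m\ge0,\qquad a_j(-1)=0 .$$
This is, in cumulative form, Berlekamp's table with four questions per lie.
Note that $a_j(m)\le c_{4m-j}$, with equality if $j\le0$ or $m>j$. Note
also that $a_j(m)=0$ if $3m\le j$.

\begin{lemma}[Berlekamp's table]\label{lem:ber}
For all $m\ge0$,
\begin{align}
a_j(m)&=a_{j-1}(m-1)+a_{j-2}(m-1)+a_{j-3}(m-1),&&j\ge0,\label{eq:R1}\\
a_j(m)+a_j(m-1)&=a_{j+1}(m)+a_{j-3}(m-1),&&j\ge0,\label{eq:R2}\\
a_j(m)+a_j(m-1)&=2a_{j+1}(m)+\IND\{m=0\},&&-3\le j<0.\label{eq:R3}
\end{align}
Moreover, if $j\ge-3$, $L\ge0$ and $k=4L-j\ge0$, then
\begin{equation}
B_k(L)+\sum_{i=0}^La_j(L-i)\binom ki=2^k.\label{eq:vol}
\end{equation}
\end{lemma}

We now add the spare units. Let $f(s)=0$ for $s<0$, $f(0)=1$, and $f(s)=2s$
for $s\ge1$. For $j\ge-3$ and $m\ge0$, put $g_j(m)=f(3m-j)$, with the one
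exception $g_1(1)=6$. Define
$$u_j(m)=a_j(m)+g_j(m),\qquad\Delta_j(m)=u_j(m)-u_j(m-1)\quad(m\ge1).$$
Then $u_j(m)>0$ exactly when $3m\ge j$. The first values of $u_j(m)$ are as
follows.
\begin{center}
\begin{tabular}{|c||r|r|r|r|r|r|r|r|}\hline
$j$&$-3$&$-2$&$-1$&0&1&2&3&4\\\hline
$m=0$&13&7&3&1&0&0&0&0\\
$m=1$&83&49&29&17&10&3&1&0\\
$m=2$&833&459&255&143&81&44&22&9\\\hline
\end{tabular}
\end{center}

\begin{lemma}[The enlarged table]\label{lem:u}
Let $m\ge1$.
\begin{itemize}
\item[$(i)$] For $-3\le j\le0$, $\;2u_{j+1}(m)\ge u_j(m)+u_j(m-1)+1$.
\item[$(ii)$] For $j\ge1$,
$\;u_{j+1}(m)+u_{j-3}(m-1)\ge u_j(m)+u_j(m-1)+\IND\{u_j(m-1)>0\}$.
\item[$(iii)$] For $j\ge-3$, $\;\Delta_{j+1}(m+1)\ge\Delta_j(m)\ge0$. For
$j\ge1$, also $\Delta_{j-3}(m)\ge\Delta_j(m)$.
\end{itemize}
\end{lemma}

For $j\ge-3$, $L\ge1$ and $k=4L-j\ge0$, define the profile $W=W^{j,L}$ by
$$W_i=1+u_j(L-i)\quad(1\le i\le L),\qquad W_i=0\quad(i>L),$$
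with $W_0$ chosen so that $T_k(W;0)=2^k$. The spare units are thus paid for
at level zero, and we need to know that enough is left there.

\begin{lemma}[Room at level zero]\label{lem:room}
If $L\ge2$ and $-2\le j\le3L-2$, then
$$W^{j,L}_0-W^{j,L}_1\ge\max\{\Delta_{j-1}(L-1),\,\Delta_{j+3}(L)\}.$$
\end{lemma}

For $L=1$ we will use the explicit values
\begin{equation}
W_0^{j,1}=16,\ 12,\ 8,\ 5\qquad\mbox{for }j=-2,-1,0,1.\label{eq:L1}
\end{equation}

Finally, we bound the tails of $W=W^{j,L}$ for $L=\lfloor k/4\rfloor\ge1$
and $j=4L-k$. By~(\ref{eq:T}) and~(\ref{eq:vol}), for $1\le i\le L$,
$$T_k(W;i)\ge B_k(L)+\sum_{r=i}^Lc_{k-4r}\binom kr
=2^k-\sum_{r<i}c_{k-4r}\binom kr .$$
Induction gives $\tau^\ell/2\le c_\ell\le2\tau^\ell$ for $\ell\ge1$. Since
$2-\tau=\tau^{-3}$, we also have
$\tau^{k-4r}=2^k\beta^r(1-\beta)^{k-r}$. Therefore, with
$J\sim\Bin(k,\beta)$,
\begin{equation}
2^{-k}\,T_k(W;i)\ge\max\Big\{1-2\PP(J<i),\ \frac12\PP(i\le J<L)\Big\}.
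\label{eq:tails}
\end{equation}

\section{Finite-sample bounds}

Call $\cS$ \emph{$k$-admissible} if there are $j\ge-3$ and $L\ge1$ with
$k=4L-j$ such that $\cS\preceq_kW^{j,L}$ and, in case $j\ge1$, $\cS$
contains a credit equal to $L$. Zero credits play no part in this
definition.

\begin{proposition}[Winning positions]\label{prop:win}
Let $\cS$ have $k$-volume at most $2^k$. If $\cS$ is $k$-admissible, or has
at most one positive credit, then it is $k$-winning.
\end{proposition}

\noindent{\sc Proof. }
We use induction on $k$. The case $k=0$ is clear, because the $0$-volume is
the number of elements.

Let $\cS$ satisfy the hypotheses for $k+1$. It suffices to divide the
positive credits so that both children satisfy the hypotheses for $k$.
Indeed, each zero credit adds one unit of volume to the child of our choice
and nothing to the other. As the total volume is at most $2^{k+1}$, the
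zero credits can be inserted afterwards. So assume that there are none. If
$\cS$ has at most one element, any question will do. Otherwise $\cS$ is
admissible, with $k+1=4L-j$, and there are two cases.

\smallskip
\emph{Case $j\le0$.} Apply Lemma~\ref{lem:split} with $X=W^{j,L}$,
$Y=Z=W^{j+1,L}$ and $F=L$. Condition $(a)$ follows from the first row of
the table and Lemma~\ref{lem:u}$(i)$. The first part of $(b)$ follows from
the table if $L\ge2$, and from~(\ref{eq:L1}) if $L=1$. The second part
follows from Lemma~\ref{lem:u}$(iii)$ for $i\ge2$, and from
Lemma~\ref{lem:room} for $i=1$.

Both children then have volume at most $2^k$. They are admissible, except
possibly when $j=0$ and a child $\cS'$ has no credit equal to $L$. If
$L=1$, such a child has no positive credits. If $L\ge2$, we claim that
$\cS'\preceq_kW^{-3,L-1}$, where now $k=4L-1$. On passing from $W^{1,L}$ to
$W^{-3,L-1}$, the entry at level $L$ falls from one to zero, the entry at
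level $L-1$ rises by three, and the entries at levels $1,\ldots,L-2$ rise
by two. Since $\binom kL=3\binom k{L-1}$, formula~(\ref{eq:T}) shows that
no tail at a level $1\le i<L$ decreases. This proves the claim.

\smallskip
\emph{Case $j\ge1$.} Set aside one credit equal to $L$. Define $X,Y,Z$ by
subtracting one from $W^{j,L}$, $W^{j+1,L}$ and $W^{j-3,L-1}$, at all
levels up to $L$, $L$ and $L-1$, respectively. The remaining credits form a
nonempty position that is $\preceq_{k+1}X$. Hence $X_1=u_j(L-1)>0$, which
gives $j\le3L-3$ and $L\ge2$. Also $X_L=0$, so $F\le L-1$.

Condition $(a)$ is Lemma~\ref{lem:u}$(ii)$. Lemmas~\ref{lem:u}$(iii)$
and~\ref{lem:room} give $y_{i-1},z_{i-1}\ge x_i$ for $1\le i\le F$, and
hence $(b)$, except for the profile $Z$ when $L=2$. There $F=1$, and we
need only $Z_0\ge X_1$. By~(\ref{eq:L1}) this reads $15\ge10$, $11\ge3$ and
$7\ge1$, for $j=1,2,3$.

Apply Lemma~\ref{lem:split}. Then put back the credit that was set aside,
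so that it equals $L$ in $\cS'$ and $L-1$ in $\cS''$. The children have
volume at most $2^k$, and they are admissible with parameters $(j+1,L)$ and
$(j-3,L-1)$.
\qed

\begin{theorem}[Packing]\label{thm:pack}
Let $n\ge1$, $t\ge0$ and $r_1,\ldots,r_M\in\{0,\ldots,t\}$. If
$$\sum_{m=1}^MB_n(r_m)\le\big(1-\eta(n,t-1)\big)2^n,$$
then some feedback code of length $n$ has disjoint balls of radii
$r_1,\ldots,r_M$. In particular, {\em(\ref{eq:ulam})} holds.
\end{theorem}

\noindent{\sc Proof. }
If $t>n/4$, Markov's inequality gives $\eta(n,t-1)>2(1-4\beta)>1$, so the
statement is vacuous. If $t=0$, there are no positive credits and
Proposition~\ref{prop:win} applies. Otherwise, by~(\ref{eq:tails}), the
total volume is at most $T_n(W;i)$ for each $1\le i\le t$, and the tails of
the position vanish for $i>t$. So the position is $n$-admissible, and
Proposition~\ref{prop:win} applies again.
\qed

\begin{theorem}[Achievability]\label{thm:ach}
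Let $2\le M<2^n$, let $t$ be the least integer with $MB_n(t)\ge2^n$, and
suppose that $\eta=\eta(n,t)\le1/2$. Then there is a feedback code of
length $n$ and size $M$ such that, for every $p\in(0,1/2)$,
$$P_e\le e^*_{1,n}\Big(\frac{1-\eta}M\Big)
\le\Big[1+\eta\Big(\frac{1-p}p\Big)^2\Big]\,e^*_{1,n}\Big(\frac1M\Big).$$
\end{theorem}

\noindent{\sc Proof. }
As in the previous proof, the assumptions force $1\le t\le n/4$. Start with
all radii equal to $-1$, meaning empty balls. Increase them by one in
cyclic order, and stop just before the total volume $V$ would exceed
$(1-\eta(n,t-1))2^n$. The radii are then at most $t$. The refused increment
is at most
$$\binom nt\le\tau^{n-4t}\binom nt=2^n\,\PP(\Bin(n,\beta)=t),$$
so $V\ge(1-\eta)2^n$.

By Theorem~\ref{thm:pack}, some code has disjoint balls with these radii.
The radii differ by at most one, so
$$K_i\ge\sum_mB_n(\min\{i,r_m\})=\min\{MB_n(i),V\}.$$
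Proposition~\ref{prop:err} now gives the first inequality.

For the second, note that $(1-\eta)2^n/M>B_n(t-1)/2\ge B_n(t-2)$. By
Proposition~\ref{prop:err},
$$e^*_{1,n}((1-\eta)/M)-e^*_{1,n}(1/M)\le\eta\,w_{t-1}2^n/M .$$
On the other hand, $t\le n/4$ implies
$\binom n{t+1}\ge\frac32\binom nt\ge B_n(t)\ge2^n/M$. Hence
$e^*_{1,n}(1/M)\ge\binom n{t+1}w_{t+1}\ge w_{t+1}2^n/M$, and the result
follows.
\qed

\begin{corollary}
Let $0<p<1/2$.
\begin{itemize}
\item[$(i)$] If $\frac1n\log M\to R\in(R_1,\log2)$, then
$\efb(M)=(1+O(e^{-cn}))\,e^*_{1,n}(1/M)$ for some $c>0$.
\item[$(ii)$] Suppose $p<\beta$, fix $\epsilon\in(0,1)$, and define $\mu_n$
by $e^*_{1,n}(1/\mu_n)=\epsilon$. Then the largest $M$ with
$\efb(M)\le\epsilon$ equals $(1-O(e^{-cn}))\mu_n$ for some $c>0$.
\end{itemize}
\end{corollary}

\noindent{\sc Proof. }
In $(i)$, $t/n$ has a limit smaller than $\beta$. In $(ii)$, the bound
$M\le\mu_n$ follows from~(\ref{eq:meta}). For the other direction, let
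$t_0=\lfloor n(p+\beta)/2\rfloor$ and
$M=\lfloor(1-\eta(n,t_0))\mu_n\rfloor$. Stein's lemma gives
$\frac1n\log M\to C$, so $t\le t_0$ for large $n$, and~(\ref{eq:main})
gives $\efb(M)\le\epsilon$.
\qed

At slightly higher rates the remaining loss can be removed, by postponing
the choice of the radii.

\begin{theorem}[Exact equality]\label{thm:exact}
There is an absolute constant $n_0$ with the following property. Suppose
$n\ge n_0$, $1\le t\le0.06n$, and
$$(1+e^{-n/30})\frac{2^n}{B_n(t)}\le M\le(1-e^{-n/30})\frac{2^n}{B_n(t-1)}.$$
Then there is a feedback code of size $M$ whose balls of radius $t-1$ are
disjoint and whose balls of radius $t$ cover $\{0,1\}^n$. Consequently,
$\efb(M)=e^*_{1,n}(1/M)$ for every $p\in(0,1/2)$.
\end{theorem}

\noindent{\sc Proof. }
All estimates below hold for large $n$, uniformly in $t$ and $M$. Let
$k=\lfloor n/4\rfloor$, $N=n-k$, $L=\lfloor k/4\rfloor>t$, and
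$\zeta=n^2B_k(t)$. Since $e^{h(0.24)}<1.736$, we have
$\zeta\le1.74^k\le e^{-n/30}2^k$.

During the first $N$ steps, divide each group of messages with the same
number of errors as evenly as possible. Fix the first $N$ outputs. For
$0\le r\le t$, let \emph{class} $r$ consist of the messages with exactly
$t-r$ errors, and let $\nu_r$ be its size. Each step averages two adjacent
counts, with a rounding error of at most one. Therefore
$$|\nu_r-\bar\nu_r|\le n,\qquad\mbox{where}\quad
\bar\nu_r=M2^{-N}\binom N{t-r}.$$
Let $J_0$ be hypergeometric, with
$\PP(J_0=r)=\binom kr\binom N{t-r}/\binom nt$. Since
$2^{n-1}\le M\binom nt\le n2^n$,
\begin{equation}
2^{k-1}\PP(J_0=r)\le\bar\nu_r\binom kr\le n2^k\PP(J_0=r).\label{eq:hyp}
\end{equation}
Because $t/N\le0.08$, $J_0$ is stochastically smaller than
$J'\sim\Bin(k,0.08)$. In particular, $2^k\PP(J_0=0)\ge1.84^k$, which is
exponentially larger than $\zeta$.

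We give each message in class $r$ either the \emph{low} credit $r-1$ or the
\emph{high} credit $r$. If all credits are low, the $k$-volume is within
$\zeta$ of $M2^{-N}B_n(t-1)$, so it is at most $2^k$. Similarly, if all are
high it is at least $2^k$.

Start with all credits low. Raise them one at a time, in increasing order
of class, until the volume is first at least $2^k$. Raising a credit in
class $0$ adds one unit. So the overshoot is zero if only class $0$ was
used, and otherwise it is less than $B_k(t)\le\nu_0/2$. Remove it by
lowering credits in class $0$. The resulting position $\cS$ has $k$-volume
exactly $2^k$. Moreover, either all of class $1$ is low or at least half of
class $0$ is high. Hence $\cS$ has at least
$\min\{\nu_1,\nu_0/2\}\ge\bar\nu_0/(2n)$ zero credits.

We check that $\cS$ is $k$-admissible, using the profile $W$ and the
variable $J$ of~(\ref{eq:tails}). Fix $\kappa\in(0.08,\beta)$ with
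$D(\kappa\|0.08)<D(\kappa\|\beta)$, and let $1\le i\le t$. The ratio
$\PP(J'=r)/\PP(J=r)$ decreases in $r$. It is exponentially large for
$r\le\kappa k$ and exponentially small for $r\ge\beta k$.

First suppose $i\le\kappa k$. The credits smaller than $i$ include the zero
credits. They also include the classes $1\le r<i$, in which every message
has volume at least $\binom kr/n$. Averaging these two lower bounds and
using~(\ref{eq:hyp}),
$$2^k-T_k(\cS;i)\ge\frac{2^k}{8n}\PP(J_0<i)-\zeta
\ge\frac{2^k}{9n}\PP(J'<i)\ge2^{k+1}\PP(J<i).$$

Next suppose $i>\kappa k$. Since $B_k(r)\le2\binom kr$ for $r\le t$,
$$T_k(\cS;i)\le\zeta+2n2^k\,\PP(J'\ge i).$$
Both terms are exponentially smaller than $2^k\PP(i\le J<L)$. For the
first, use $\zeta\le2n^2\tau^{4t-k}2^k\PP(J=t)$ and $k-4t\ge0.01n-1$. For
the second, if $i\le\beta k$ then $\PP(J'\ge i)$ is exponentially small,
while $\PP(i\le J<L)$ is bounded away from zero. If $i>\beta k$, use
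$\PP(J'\ge i)\le k\PP(J'=i)$ and the ratio above.

In both cases~(\ref{eq:tails}) gives $T_k(\cS;i)\le T_k(W;i)$. By
Proposition~\ref{prop:win}, the last $k$ steps can be chosen so that the
balls given by $\cS$ are disjoint. Their total volume is $2^k$, so they
partition $\{0,1\}^k$. This holds for every value of the first $N$ outputs,
and each message is allowed either $t-1$ or $t$ errors in total. The
packing and covering claims follow. They give $K_i=\min\{MB_n(i),2^n\}$ for
all $i$, and Proposition~\ref{prop:err} completes the proof.
\qed

\begin{theorem}[Converse]\label{thm:conv}
Let $0<p<1/2$ and $\frac1n\log M\to R\in(0,C)$. Then
$$\liminf_{n\to\infty}\frac{\epsilon_n(M)}{e^*_{1,n}(1/M)}>1 .$$
If in addition $R<R_0$, the same holds with $\efb(M)$ in place of
$\epsilon_n(M)$.
\end{theorem}

\noindent{\sc Proof. }
Here let $t$ be the largest integer with $MB_n(t)\le2^n$. Then
$t/n\to\xi\in(p,1/2)$, where $\log2-h(\xi)=R$. For large $n$,
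$MB_n(t)\ge\theta2^n$ with $\theta=\xi/(2(1-\xi))$.

Let $A(k,i)$ be the largest size of an $i$-error-correcting code of length
$k$, with or without feedback as appropriate. We claim that there are fixed
$k,i$ with
\begin{equation}
\theta\,2^k\xi^i(1-\xi)^{k-i}>3A(k,i).\label{eq:choice}
\end{equation}
Without feedback, take $k$ large and $i=\lfloor\xi k\rfloor$. The left side
is at least $\theta e^{kR}$, and $A(k,i)$ is exponentially smaller, by the
Elias--Bassalygo and Plotkin bounds~\cite{MS}.

With feedback, we use Berlekamp's observation that $A(3i,i)\le2$. Given
three messages, let the channel follow the majority until one of them has
$i+1$ errors. If this happens, there are only $2i-1$ other steps in all.
Each of them need cost the other two messages at most one error, which can
be charged to one that still has credit. So two messages survive. Now
$R<R_0$ means $\xi>(3-\sqrt5)/4$, and hence $8\xi(1-\xi)^2>1$.
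Thus~(\ref{eq:choice}) holds with $k=3i$ and $i$ large.

Write $A=A(k,i)$, and consider any code. Averaged over the $2^{n-k}$ output
prefixes, the number of messages with at most $t-i$ errors is
$M2^{k-n}B_{n-k}(t-i)$. Since $B_{n-k}(t-i)/B_n(t)\to\xi^i(1-\xi)^{k-i}$,
this exceeds $3A$ for large $n$. At each prefix, form as many disjoint
groups of $A+1$ such messages as possible. There are at least $2^{n-k}$
groups in total.

For each group, some continuation of the prefix lies in the balls of radius
$t$ of two of its members. Hence $MB_n(t)-K_t\ge2^{n-k}$, and by
Proposition~\ref{prop:err},
$$P_e-e^*_{1,n}(1/M)\ge(w_t-w_{t+1})\frac{2^{n-k}}M
\ge2^{-k}\,\frac{1-2p}{1-p}\binom ntw_t .$$
Finally, since $\xi>p$, we have
$e^*_{1,n}(1/M)\le\sum_{r>t}\binom nrw_r=O\big(\binom ntw_t\big)$.
\qed

\appendix
\section*{Appendix}

\noindent{\sc Proof of Lemma~\ref{lem:split}. }
Write $b_r=B_k(r)$, so that $B_{k+1}(r)=b_r+b_{r-1}$, and let
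$\pi_r=b_{r-1}/B_{k+1}(r)\le1/2$. Partial sums of a log-concave sequence
are log-concave, so $\pi_r$ is nondecreasing. Let $s_r$ be the multiplicity
of $r$ in $\cS$. Summation by parts shows that, for nonnegative
nondecreasing weights $(\gamma_r)_{r\ge1}$,
\begin{equation}
\sum_{r\ge1}\gamma_rs_rB_{k+1}(r)\le\sum_{r\ge1}\gamma_rx_rB_{k+1}(r).
\label{eq:abel}
\end{equation}
Also, $s_r=0$ for $r>F$, and $s_F\le X_F$.

Provisionally, let every element lose one unit in \emph{both} children. We
go through the elements in decreasing order of credit, and restore the lost
unit in one child, always keeping all the required tail bounds. When every
element has been treated, we have the children of a question.

By $(a)$, the elements of credit $F$ can be treated with at most $Y_F$
restorations in the first child and at most $Z_F$ in the second. The bounds
at levels $i\ge F$ then hold. For $i<F$, apply~(\ref{eq:abel}) with
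$\gamma_r=\pi_r\IND\{r>i\}$, and then $(b)$. The tail of the first child is
at most
$$\sum_{r>i}x_rb_{r-1}+Y_F\binom kF
\le\sum_{r=i}^{F-2}y_rb_r+Y_{F-1}b_{F-1}+Y_F\binom kF\le T_k(Y;i).$$
The second child is handled in the same way.

Suppose that we later get stuck at an element of credit $q$, $1\le q<F$.
Restoring it in the first child would produce a tail $\Lambda>T_k(Y;i)$ at
some level $i\le q$. Restoring it in the second would produce a tail
$\Lambda'>T_k(Z;i')$ at some $i'\le q$. Define
$$\gamma_r=\begin{cases}
\pi_r\big(\IND\{r>i\}+\IND\{r>i'\}\big),&r<q,\\
1-\pi_q\IND\{i=i'=q\},&r=q,\\
1,&r>q.\end{cases}$$
These weights are nondecreasing. An element of credit $r$ contributes at
most $\gamma_rB_{k+1}(r)$ to $\Lambda+\Lambda'$, except that the current
element may contribute up to $b_q$ more. By~(\ref{eq:abel}),
\begin{equation}
\Lambda+\Lambda'\le b_q+\sum_{r\ge1}\gamma_rx_rB_{k+1}(r).\label{eq:stuck}
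\end{equation}
On the other hand, $(a)$ and~(\ref{eq:T}) give
$$T_k(Y;q)+T_k(Z;q)\ge b_q+x_qb_q+\sum_{r>q}x_rB_{k+1}(r).$$
Condition $(b)$ gives $T_k(Y;i)\ge T_k(Y;q)+\sum_{i<r\le q}x_rb_{r-1}$, and
likewise for $Z$ and $i'$. Together, these show that $T_k(Y;i)+T_k(Z;i')$
is at least the right side of~(\ref{eq:stuck}). This is a contradiction.
\qed

\noindent{\sc Proof of Lemma~\ref{lem:ber}. }
For $m\ge1$, the definition gives $c(\ell,m)=\sum_{i=1}^3c(\ell-i,m-1)$,
which is~(\ref{eq:R1}). For $m=0$, both sides vanish. Subtracting the cases
$j$ and $j+1$ of~(\ref{eq:R1}) gives~(\ref{eq:R2}). For $m\ge1$,
identity~(\ref{eq:R3}) says that $c_\ell+c_{\ell-4}=2c_{\ell-1}$ for
$\ell\ge5$, and this follows from the recurrence. For $m=0$ it follows from
the values $7,3,1,0$ of $c_3,c_2,c_1,c_0$.

We prove~(\ref{eq:vol}) by induction on $k$. For $k=0$ it holds because
$c(0,L)=0$. For $k\ge1$, Pascal's rule turns the sum into
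$$\sum_{i=0}^L\big[a_j(L-i)+a_j(L-i-1)\big]\binom{k-1}i .$$
If $j\ge0$, this equals $2^k-B_{k-1}(L)-B_{k-1}(L-1)$, by~(\ref{eq:R2}) and
the inductive hypothesis. If $j<0$, it equals
$2^k-2B_{k-1}(L)+\binom{k-1}L$, by~(\ref{eq:R3}). Both expressions equal
$2^k-B_k(L)$.
\qed

\noindent{\sc Proof of Lemma~\ref{lem:u}. }
The inequalities that involve the exceptional entry $u_1(1)$ can be read
off from the table. For all the others, we treat $a$ and $g$ separately.
Write $s=3m-j$.

In $(i)$, the $a$-terms cancel because $c_\ell+c_{\ell-4}=2c_{\ell-1}$.
Here $s\ge4$, and the $g$-terms give $2f(s-1)-f(s)-f(s-3)=2$.

In $(ii)$, the $a$-terms cancel by~(\ref{eq:R2}). The $g$-terms give
$f(s-1)-f(s-3)$. This is nonnegative, and it is at least one when $s\ge3$,
that is, when $u_j(m-1)>0$.

In $(iii)$, the $g$-part of $\Delta_j(m)$ is $\partial f(s)=f(s)-f(s-3)$.
This is nonnegative and nondecreasing in $s$, and the $g$-parts of
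$\Delta_{j+1}(m+1)$ and $\Delta_{j-3}(m)$ are $\partial f(s+2)$ and
$\partial f(s+3)$.

It remains to consider $a'_j(m)=a_j(m)-a_j(m-1)$, $m\ge0$. These numbers
satisfy~(\ref{eq:R1}) and are nonnegative for $j<0$, so they are always
nonnegative. Also $a'_j(m)\le c_{4m-j}$. For $j\le0$ and $m\ge1$, the
recurrence for $c_\ell$ gives $a'_j(m)\ge c_{4m-j-3}$. These two bounds
yield $a'_{j+1}(m+1)\ge a'_j(m)$ for $j<0$, and~(\ref{eq:R1}) yields it for
$j\ge0$. They also yield $a'_{j-3}(m)\ge a'_j(m)$ for $j=0,1,2$, the case
$m=0$ being trivial. This extends to $j\ge3$ by induction,
using~(\ref{eq:R1}) on both sides.
\qed

\noindent{\sc Proof of Lemma~\ref{lem:room}. }
Let $k=4L-j$ and $s=3L-j\ge2$, and define
$$G_j(L)=\sum_{i=0}^Lg_j(L-i)\binom ki,\qquad
H_j(L)=a_j(L)-a_j(L-1)-a_{j-1}(L-1).$$
By~(\ref{eq:vol}),
$$W_0-W_1=\big[H_j(L)-G_j(L)\big]+a_{j-1}(L-1)+\big[g_j(L)-g_j(L-1)\big].$$
The $a$-parts of $\Delta_{j-1}(L-1)$ and $\Delta_{j+3}(L)$ are both at most
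$a_{j-1}(L-1)$, since $c(k-3,L)\le c(k-3,L-1)$. Unless $L=2$ and
$j\in\{1,2\}$, their $g$-parts are at most
$\partial f(s)=g_j(L)-g_j(L-1)$. In those two cases, the claim reads
$19\ge\max\{16,9\}$ and $21\ge\max\{10,3\}$. It therefore suffices to prove
that $G_j(L)\le H_j(L)$ throughout the stated range.

\smallskip
\emph{Case $-2\le j\le1$.} Each $k\ge7$ occurs exactly once, and for
$k\ge8$ we have $H_j(L)=c_k-c_{k-3}-c_{k-4}$. Direct evaluation gives:
\begin{center}
\begin{tabular}{|c||r|r|r|r|r|r|r|r|}\hline
$k$&7&8&9&10&11&12&13&14\\\hline
$G$&52&88&158&296&456&778&1398&2612\\
$H$&56&99&181&333&613&1127&2073&3813\\\hline
\end{tabular}
\end{center}
For $i\le L$ we have $\binom k{i-1}\le\frac13\binom ki$. Hence
$G_j(L)\le C_j\binom kL$, where $C_j=\sum_{m\ge0}3^{-m}g_j(m)$ equals
$\frac{25}6,\frac{11}2,\frac{15}2,\frac{21}2$ for $j=1,0,-1,-2$. For $L=4$
these four bounds are $5687.5$, $10010$, $17850$ and $32130$, and the
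corresponding values of $H$ are $7013$, $12899$, $23725$ and $43637$.

When $L\ge4$ increases by one, $\binom kL$ is multiplied by
$$\frac{k+4}{L+1}\prod_{i=1}^3\frac{k+i}{k-L+i}\le4.4\Big(\frac43\Big)^3<11 .$$
At the same time $H$ is multiplied by at least $11$. This is visible in the
table for $k=8,9,10$, and it follows for larger $k$ from the recurrence for
$c_k$. So $G_j(L)\le H_j(L)$ for all $L\ge2$.

\smallskip
\emph{Case $j\ge2$.} If $s\in\{2,3\}$, then~(\ref{eq:vol}) gives
$a_j(L)=B_k(s-1)$. So $(G,H)=(4,k+1)$ for $s=2$, and
$(G,H)=(k+6,k+\binom k2)$ for $s=3$. Since $k\ge4$, we have $G\le H$ in
both cases. Also $G_2(2)=20\le31=H_2(2)$. This settles $L=2$.

For $L\ge3$ and $s\ge4$ we use induction on $L$. By~(\ref{eq:R1}),
$H_j(L)=\sum_{l=1}^3H_{j-l}(L-1)$, and the three pairs $(j-l,L-1)$ lie in
the stated range. So it is enough to show that
$G_j(L)\le\sum_{l=1}^3G_{j-l}(L-1)$. The exceptional value $g_1(1)$ only
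increases the right side, and may be ignored. Then Pascal's rule gives
$$G_j(L)-G_{j-3}(L-1)=\sum_{i=0}^{L-2}f(s-3-3i)\binom{k-1}i .$$
In every nonzero term, $3i+3\le k-L$ and $i\le L-2$, so $4i\le k-5$. Hence
$$\binom{k-2}i+\binom{k-3}i\ge\Big(\frac34+\frac9{16}\Big)\binom{k-1}i
\ge\binom{k-1}i .$$
Since $f$ is nondecreasing, the last sum is at most
$$\sum_{i=0}^{L-1}\Big[f(s-1-3i)\binom{k-2}i+f(s-2-3i)\binom{k-3}i\Big]
\le G_{j-2}(L-1)+G_{j-1}(L-1),$$
as required.
\qed

\end{document}
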